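# Conditions on the Step Bound for Convergence of Inexact Trust Region Algorithms for Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study trust region algorithms for minimizing $h(f(x))$, with $h$ convex and $f$ continuously differentiable, whose steps are only known to give a fraction $c_1$ of the best model reduction. The iterates are assumed bounded, and the second derivative approximations may grow linearly. Suppose that after a good step $d$ the step bound $\Delta$ is replaced by at least $R(\|d\|/\Delta)\Delta\ge\|d\|$. If $R$ is continuous, convex and nondecreasing, then a stationary limit point is guaranteed if and only if either $R(0)\ge1$, or both $R(c_1)>1$ and $R(0)\ge1-c_1$. The last inequality is not needed for smooth problems, and when it alone fails we find the exact worst-case loss of stationarity. We also show that a rule which never forces an increase of the bound cannot safely allow a decrease after a good step. Finally, if the $k$-th subproblem is solved with relative error at most $a/k$, then setting the bound to the step length is safe if and only if $a<1$.

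## 1. Introduction

Let $F(x)=h(f(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. We consider the minimization of $F$ by trust region algorithms of the kind analysed by Yuan (1985). Iteration $k$ has a point $x_k$, a step bound $\Delta_k\in(0,\bar\Delta]$ and a symmetric matrix $B_k$. These define the models

$$\ell_k(d)=h\big(f(x_k)+\nabla^Tf(x_k)d\big),\qquad \phi_k(d)=\ell_k(d)+\tfrac12d^TB_kd. \tag{1.1}$$

Let $\phi_k^*$ be the least value of $\phi_k$ on $\|d\|\le\Delta_k$. The step $d_k$ is any vector such that

$$\|d_k\|\le\Delta_k,\qquad \mathrm{Pred}_k:=\phi_k(0)-\phi_k(d_k)\ge c_1[\phi_k(0)-\phi_k^*], \tag{1.2}$$

where $0<c_1<1$. Stationarity is measured by the continuous function

$$\psi(x)=F(x)-\min_{\|d\|\le1}h\big(f(x)+\nabla^Tf(x)d\big). \tag{1.3}$$

The calculation stops if $\psi(x_k)=0$, so we suppose that $\psi(x_k)>0$ for all $k$. Then $\mathrm{Pred}_k>0$, and we put

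$$r_k=[F(x_k)-F(x_k+d_k)]/\mathrm{Pred}_k,\qquad t_k=\|d_k\|/\Delta_k.$$

Fix constants $0<c_2\le c_3<1$ and $0<c_4\le c_5<1\le c_6$. The new point $x_{k+1}$ is $x_k+d_k$ if $r_k\ge c_2$, it is $x_k$ if $r_k\le0$, and otherwise it may be either. The new bound satisfies

$$c_4\|d_k\|\le\Delta_{k+1}\le\min\{c_6\Delta_k,\bar\Delta\},\qquad\text{and}\qquad \Delta_{k+1}\le c_5\Delta_k\ \text{ if } r_k<c_2. \tag{1.4}$$

It remains to say how small $\Delta_{k+1}$ may be after a good step. Here Yuan separates two cases. If $d_k$ is a local minimum of the subproblem (Case A), he allows any $\Delta_{k+1}\ge\|d_k\|$. Otherwise (Case B) he requires $\Delta_{k+1}\ge\Delta_k$. Extending a theorem of Powell (1984) on smooth functions, he proves that

$$\liminf_{k\to\infty}\psi(x_k)=0 \tag{1.5}$$

provided that

$$\{x_k\}\ \text{is bounded and}\ \|B_k\|=O(k). \tag{1.6}$$

We ask how much of this distinction is necessary. How far may the bound follow the length of an inexact step? To make the question precise, we call a function $R$ on $[0,1]$ with $t\le R(t)\le c_6$ a *rule*, and we require in both cases that

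$$\Delta_{k+1}\ge\min\{R(t_k)\Delta_k,\bar\Delta\}\qquad\text{if } r_k\ge c_3. \tag{1.7}$$

A rule is *safe* if (1.5) holds for all $n,m,h,f$ and all runs that satisfy (1.6).

The rules of Cases A and B are $R(t)=t$ and $R(t)=1$. Bounds proportional to the step length are used by Madsen (1975), Powell (1975), Moré (1978) and Hei (2003), and Powell (2009) uses $R(t)=\max\{\frac12,2t\}$. Later work on composite functions, such as Burke and Engle (2018), allows inexact steps but takes the new bound to be a multiple of the old one. The closest recent work that we know is that of Rieussec and Bastin (2026), who give sufficient conditions on general updates of the bound for smooth objective functions. We know of no necessary and sufficient condition in the nonsmooth case.

The difficulty is that, near a discontinuity of the gradient, (1.2) can hold for a step that is very short compared with $\Delta_k$. No lower bound on $t_k$ is independent of the problem, so whole sequences of iterations have to be considered.

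In Sections 2 and 3 it is shown that a continuous, convex, nondecreasing rule is safe if and only if

$$R(0)\ge1,\qquad\text{or}\qquad R(c_1)>1\ \text{ and }\ R(0)\ge1-c_1. \tag{1.8}$$

When only the last inequality fails, we find exactly how far from stationary the limit can be. We also show that an arbitrary rule with $R(1)=1$ is safe only if $R\ge1$ on $(0,1]$. Thus the requirement of Case B cannot be relaxed unless increases of the bound are forced. The rule of Case A, however, does not need exact steps. It is enough that, in addition to (1.2),

$$\phi_k(d_k)-\phi_k^*\le\frac ak\,[\phi_k(0)-\phi_k^*] \tag{1.9}$$

for some constant $a<1$, and the value $a=1$ is not enough.

We use some standard consequences of convexity (Rockafellar, 1970). The set-valued map $\partial F(x)=\nabla f(x)\,\partial h(f(x))$ is locally bounded and has a closed graph, and $F'(x;d)=\max\{v^Td: v\in\partial F(x)\}$. With $\|\cdot\|_*$ denoting the dual norm, define

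$$\delta(x)=\min_{v\in\partial F(x)}\|v\|_*,\qquad L(x)=\max_{v\in\partial F(x)}\|v\|_*. \tag{1.10}$$

Then $\delta$ is lower semicontinuous and $L$ is upper semicontinuous. Further, $\min_{\|d\|\le1}F'(x;d)=-\delta(x)$, and $\psi(x)=0$ if and only if $\delta(x)=0$.

If $\{x_k\}$ is bounded, then the functions $\ell_k$ have a common Lipschitz constant $\Lambda$ on the unit ball. By uniform continuity of $\nabla f$ on bounded sets, there is also a nondecreasing function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that

$$|F(x_k+d)-\ell_k(d)|\le\rho\,\omega(\rho)\qquad\text{for all } k \text{ and }\|d\|\le\rho\le1. \tag{1.11}$$

## 2. The Results

In this section $\{x_k\}$ is bounded, the norm is arbitrary, and $\|B\|=\max\{u^TBv:\|u\|,\|v\|\le1\}$. We let $\{M_k\}$ be any nondecreasing sequence with $M_k\ge1+\|B_k\|$. The function

$$\Psi_k(\rho)=F(x_k)-\min_{\|d\|\le\rho}\ell_k(d)$$

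is concave and nondecreasing, with $\Psi_k(0)=0$ and $\Psi_k(1)=\psi(x_k)$. The first two lemmas adapt arguments of Powell (1984) and Yuan (1985). The third is the main new step.

**Lemma 2.1** *Suppose that*

$$\psi(x_k)\ge\psi_0>0\qquad\text{for all } k. \tag{2.1}$$

*Then there is a constant $c_7>0$ such that, for all $k$,*

$$\mathrm{Pred}_k\ge c_7\min\{\Delta_k,1/M_k\},\qquad \|d_k\|\ge c_7\min\{\Delta_k,1/M_k\}. \tag{2.2}$$

**Proof** Let $\rho=\min\{\Delta_k,1/M_k,\psi_0/M_k\}\le1$. Concavity gives $\Psi_k(\rho)\ge\psi_0\rho$, so

$$\mathrm{Pred}_k\ge c_1(\psi_0\rho-\tfrac12M_k\rho^2)\ge\tfrac12c_1\psi_0\rho.$$

This proves the first inequality. The second follows after reducing $c_7$, because either $\|d_k\|>1/M_k$ or $\mathrm{Pred}_k\le(\Lambda+\frac12)\|d_k\|$. □

Assume (2.1). Given $\eta>0$, we call iteration $k$ *small* if $M_k\Delta_k\le\eta$. We put $e(\eta)=\eta+\omega(\eta)$, and we always take $\eta$ so small that

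$$e(\eta)\le(1-c_3)c_7,\qquad c_6\eta\le\min\{\bar\Delta,\tfrac12\}.$$

On a small iteration,

$$|F(x_k+d)-\phi_k(d)|\le e(\eta)\Delta_k\qquad\text{for }\|d\|\le\Delta_k. \tag{2.3}$$

Hence $r_k\ge c_3$ by (2.2), and therefore

$$x_{k+1}=x_k+d_k,\qquad F(x_k)-F(x_{k+1})\ge c_3c_7\Delta_k,\qquad \Delta_{k+1}\ge R(t_k)\Delta_k\ge\|d_k\|. \tag{2.4}$$

**Lemma 2.2** *Let (2.1) hold. Suppose that there are $\eta>0$, $\kappa\in(0,1]$ and $k_0$ such that*

$$M_N\Delta_N\ge\kappa M_j\Delta_j \tag{2.5}$$

*whenever $k_0\le j<N$ and iterations $j,\dots,N-1$ are all small. Then $\sum1/M_k<\infty$.*

**Proof** Given $N>k_0$, let $j\in[k_0,N]$ be the least index such that iterations $j,\dots,N-1$ are all small. Either $j=k_0$, or iteration $j-1$ is not small. In the second case (1.4) and (2.2) give $M_j\Delta_j\ge c_4c_7\eta$. Hence, by (2.5), $M_N\Delta_N$ is bounded away from zero.

Let $k_1<k_2<\cdots$ be the indices with $r_k\ge c_2$. Since $F(x_k)$ is nonincreasing and bounded below, (2.2) now gives $\sum_i1/M_{k_i}<\infty$.

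Choose a positive integer $p$ with $c_6c_5^{p-1}<1$. If at most $k/p$ of the indices $k_i$ are in $[1,k]$, then (1.4) gives

$$\Delta_{k+1}\le\Delta_1(c_6c_5^{p-1})^{k/p}.$$

So the sum of $1/M_{k+1}$ over such $k$ is finite. For every other $k$ we have $k_i\le k$ with $i=\lceil k/p\rceil$, and hence $1/M_{k+1}\le1/M_{k_i}$. Each $i$ arises from at most $p$ values of $k$, so this part of the sum is finite too. □

Now let $R$ be continuous, convex and nondecreasing, with $R(0)<1<R(c_1)$. There is a unique $t_0\in(0,c_1)$ with $R(t_0)=1$, and $R$ has a supporting line at $t_0$ with positive slope $1/b$. Thus

$$t\le t_0+b(q-1)\qquad\text{whenever } q\ge R(t). \tag{2.6}$$

For $t_0<c<1$ define

$$\tau(c)=\max_{0\le t\le t_0}\ \frac{t\,w(t)}{c\,[c-t+w(t)]},\qquad w(t)=\max\{0,\,1-c-R(t)\}. \tag{2.7}$$

The function $\tau$ is continuous, and $\tau(c)\le t_0/c<1$. Moreover $\tau(c)=0$ if and only if $R(0)\ge1-c$.

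In the next lemma, $s_k$ stands for a step length and $a_k$ for a reduction in $F$. Condition (2.10) compares each step with the progress that is made by the later steps.

**Lemma 2.3** *Let $R$ be as above, let $t_0<c<1$, and let $\delta$ and $L$ be positive numbers with $\tau(c)L<\delta\le L$. Then there is $\kappa>0$, independent of $N$, with the following property. Let $\Delta_0,\dots,\Delta_N$, $s_0,\dots,s_{N-1}$ and $a_0,\dots,a_{N-1}$ be positive numbers, and put*

$$E_k=\sum_{i=k}^{N-1}s_i,\qquad G_k=\sum_{i=k}^{N-1}a_i,\qquad \rho_k=\max\{\Delta_k,E_k\},\qquad A_k(\rho)=G_k+\delta(\rho-E_k).$$

*Suppose that, for $0\le k<N$,*

$$s_k\le\Delta_k,\qquad R(s_k/\Delta_k)\Delta_k\le\Delta_{k+1}\le c_6\Delta_k, \tag{2.8}$$

$$c\delta\Delta_k\le a_k\le Ls_k, \tag{2.9}$$

$$a_k\ge c\,\Delta_kA_k(\rho_k)/\rho_k. \tag{2.10}$$

*Then $\Delta_N\ge\kappa\Delta_0$.*

**Proof** Write $\tau=\tau(c)$, and define

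$$V_k=\rho_k+b\Delta_k,\qquad W_k=A_k(\rho_k)/V_k,\qquad u_k=\Delta_k/V_k\le1.$$

Since $G_k\le LE_k$, we have $W_k\le L$.

Let $T_k=\sum_{i=k}^{N-1}\Delta_i$, and let $K$ be the first index with $(c-t_0)T_K<b\Delta_N$. It exists because $T_N=0$. If $K<N$ then $\rho_K\le T_K$, so in every case

$$V_K\le(1+b)\max\{1,\,b/(c-t_0)\}\,\Delta_N. \tag{2.11}$$

By (2.6) and (2.8), $s_i\le t_0\Delta_i+b(\Delta_{i+1}-\Delta_i)$. For $k<K$, summation and (2.9) give

$$E_k+b\Delta_k\le t_0T_k+b\Delta_N\le cT_k\le G_k/\delta.$$

Therefore

$$W_k\ge\delta\qquad(k<K). \tag{2.12}$$

We claim that

$$W_{k+1}\le(1-\beta u_k)W_k\quad(k<K),\qquad \beta=(c-t_0)\min\{1/c_6,\ \delta/L-\tau\}. \tag{2.13}$$

Fix $k<K$. By homogeneity we may suppose that $\Delta_k=1$. Put

$$t=s_k,\qquad q=\Delta_{k+1},\qquad \sigma=A_k(\rho_k)/\rho_k,\qquad \tilde\rho=\rho_{k+1}+t=\max\{t+q,E_k\}.$$

Then $\sigma\ge W_k\ge\delta$, and (2.10) says that $a_k\ge c\sigma$. Hence

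$$W_{k+1}V_{k+1}=A_k(\tilde\rho)-a_k\le A_k(\tilde\rho)-c\sigma. \tag{2.14}$$

Suppose first that $\tilde\rho\ge\rho_k$. By (2.12),

$$A_k(\tilde\rho)=W_k(\rho_k+b)+\delta(\tilde\rho-\rho_k)\le W_k(\tilde\rho+b).$$

By (2.6), $V_{k+1}=\tilde\rho-t+bq\ge\tilde\rho+b-t_0$. Thus (2.14) gives

$$W_{k+1}V_{k+1}\le W_k(\tilde\rho+b-c)\le W_k[V_{k+1}-(c-t_0)].$$

Since $V_{k+1}\le c_6V_k$, inequality (2.13) follows.

Suppose instead that $\tilde\rho<\rho_k$. Then $E_k<\rho_k$, so

$$\rho_k=1,\qquad u_k=1/(1+b),\qquad \sigma=(1+b)W_k,\qquad q\le\rho_{k+1}<1-t.$$

In particular $R(t)\le q<1$, so $t<t_0$. Now (2.14) says that $W_{k+1}\le Q(\rho_{k+1})$, where

$$Q(y)=\frac{(1-c)\sigma-\delta(1-t-y)}{y+bq}.$$

As $Q$ is monotone for $y>0$, it is enough to bound $Q(1-t)$ and $Q(q)$. By (2.6),

$$Q(1-t)\le\frac{(1-c)(1+b)}{1+b-t_0}W_k\le\frac{1+b-c}{1+b-t_0}W_k\le[1-(c-t_0)u_k]W_k.$$

At the other end,

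$$Q(q)=W_k-\frac{u_kD}{q},\qquad D=\delta(1-t-q)-(1-c-q)\sigma.$$

If $q\ge1-c$, then $\sigma\ge\delta$ gives $D\ge\delta(c-t)$. If $q<1-c$, then $0<1-c-q\le w(t)$. The quotient in (2.7) increases with $w$, and $\sigma\le a_k/c\le Lt/c$, so

$$(1-c-q)\sigma\le\frac{Lt(1-c-q)}{c}\le\tau L(1-t-q).$$

This gives $D\ge(\delta-\tau L)(1-t-q)\ge(\delta-\tau L)(c-t)$. In both cases

$$D\ge(\delta-\tau L)(c-t_0)\ge\beta L\ge\beta W_k.$$

Since $q<1$, the proof of (2.13) is complete.

From (2.12), (2.13), $W_0\le L$ and $u_k\le1$ we deduce

$$\sum_{k<K}u_k\le1+\beta^{-1}\log(L/\delta). \tag{2.15}$$

Next, for every $k<N$,

$$V_k\le E_{k+1}+(2+b)\Delta_k\le V_{k+1}+(2+b)\Delta_k,\qquad V_{k+1}\ge\Delta_{k+1}\ge s_k\ge(c\delta/L)\Delta_k.$$

Hence $V_k\le CV_{k+1}$, where $C=1+(2+b)L/(c\delta)$, and so

$$V_k/V_{k+1}\le1+(2+b)\Delta_k/V_{k+1}\le1+(2+b)Cu_k.$$

By (2.15), $V_0/V_K$ is bounded by a constant that depends only on $R,c,c_6,\delta$ and $L$. The lemma follows from $\Delta_0\le V_0$ and (2.11). □

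We can now prove the main convergence theorem. Part (a) is in essence Yuan's result for Case B.

**Theorem 2.4** *Suppose that $\{x_k\}$ is bounded and that $\sum1/M_k=\infty$.*

*(a) If $R(t)\ge1$ for $0<t\le1$, then (1.5) holds.*

*(b) If $R$ is continuous, convex and nondecreasing, and $R(0)<1<R(c_1)$, then $\{x_k\}$ has a limit point $x^*$ such that*

$$\delta(x^*)\le\tau(c_1)\,L(x^*). \tag{2.16}$$

*In particular, (1.5) holds if also $R(0)\ge1-c_1$, or if also $h$ is differentiable.*

**Proof** If (a) is false, then (2.1) holds for some $\psi_0$. By (2.4), no small iteration reduces the bound. Thus (2.5) holds with $\kappa=1$, and Lemma 2.2 gives a contradiction.

Suppose that (2.16) fails at every limit point. Then no limit point is stationary, so (2.1) holds for some $\psi_0$. For each limit point $z$, the continuity of $\tau$ and the semicontinuity of the functions (1.10) provide positive numbers $\delta_z,L_z,\varepsilon_z$ and $c_z\in(t_0,c_1)$ such that

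$$\tau(c_z)L_z<\delta_z<\delta(x)\le L(x)\le L_z\qquad\text{for }\|x-z\|\le2\varepsilon_z. \tag{2.17}$$

Finitely many of the open balls $\|x-z\|<\varepsilon_z$ cover the set of limit points. Choose $\eta$ so that, for each of these finitely many $z$,

$$\eta\le\varepsilon_z,\qquad 4e(\eta)\le(c_1-c_z)\delta_z. \tag{2.18}$$

Then choose $k_0$ so that every $x_k$ with $k\ge k_0$ lies in one of these balls, and $F(x_{k_0})-\lim F(x_k)\le c_3c_7\eta$.

Let iterations $j,\dots,N-1$ be small, with $j\ge k_0$, and let $x_j$ lie in the ball with centre $z$. We drop the subscript $z$, and write $e=e(\eta)$. By (2.4),

$$\sum_{k=j}^{N-1}\Delta_k\le\eta.$$

Therefore (2.17) holds throughout the trust regions of these iterations. We verify the conditions of Lemma 2.3, with the indices starting at $j$, for

$$s_k=\|d_k\|,\qquad a_k=F(x_k)-F(x_{k+1}).$$

Condition (2.8) follows from (1.4) and (2.4), and $a_k\le Ls_k$ follows from (2.17).

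If (2.17) holds on a ball with centre $y$ and radius $\rho$, then

$$\min_{\|x-y\|\le\rho}F(x)\le F(y)-\delta\rho. \tag{2.19}$$

Indeed, at every point of the ball there is a unit direction in which the derivative of $F$ is less than $-\delta$. So the least value of $F(x)+\delta\|x-y\|$ on the ball is attained on the boundary, and this value is at most $F(y)$.

Let

$$P_k=F(x_k)-\min_{\|d\|\le\Delta_k}F(x_k+d).$$

Then $P_k\ge\delta\Delta_k$ by (2.19). We show that also

$$P_k+2e\Delta_k\ge\Delta_kA_k(\rho_k)/\rho_k. \tag{2.20}$$

If $E_k\le\Delta_k$, the ball with centre $x_N$ and radius $\Delta_k-E_k$ lies in the $k$-th trust region. Then (2.19) gives $P_k\ge G_k+\delta(\Delta_k-E_k)$, which implies (2.20).

If $E_k>\Delta_k$, put $y=x_N-x_k$ and $\lambda=\Delta_k/E_k$. Since $\|y\|\le E_k\le\eta$, inequality (1.11) and the convexity of $\ell_k$ give

$$F(x_k+\lambda y)\le(1-\lambda)F(x_k)+\lambda\ell_k(y)+e\Delta_k\le F(x_k)-\lambda G_k+2e\Delta_k.$$

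Again (2.20) follows.

Finally, (1.2), (2.3), (2.18) and $P_k\ge\delta\Delta_k$ imply

$$a_k\ge c_1P_k-2e\Delta_k\ge c\,(P_k+2e\Delta_k).$$

This proves (2.9) and (2.10). Hence $\Delta_N\ge\kappa\Delta_j$, where $\kappa$ is the least of finitely many constants given by Lemma 2.3. Lemma 2.2 now contradicts $\sum1/M_k=\infty$, so (2.16) is true.

If $R(0)\ge1-c_1$, then $\tau(c_1)=0$. If $h$ is differentiable, then $\delta(x^*)=L(x^*)$, while $\tau(c_1)<1$. In either case $\delta(x^*)=0$. □

The rule $R(t)=t$ is not covered by Theorem 2.4. For this rule, an error $\varepsilon$ in the subproblem can shorten the step by a large multiple of $\varepsilon$, the multiple depending on the problem. The proof of the next theorem shows that on average it is close to one.

**Theorem 2.5** *Suppose that (1.6) holds, and that the steps also satisfy (1.9) with a constant $a<1$. Then (1.5) holds for every rule, including $R(t)=t$.*

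**Proof** We take $M_k$ to be a constant multiple of $k$, and we suppose that (2.1) holds. We consider small iterations with $k\ge k_0$. The symbol $o(1)$ denotes quantities that tend to zero, uniformly over these iterations, as $\eta\to0$ and $k_0\to\infty$. Define

$$\sigma_k=\Psi_k(\Delta_k)/\Delta_k,\qquad \mu_k=[\Psi_k(2\Delta_k)-\Psi_k(\Delta_k)]/\Delta_k.$$

If $\eta$ is small enough, concavity gives

$$\Lambda\ge\sigma_k\ge\mu_k\ge\frac{\Psi_k(1)-\Psi_k(\Delta_k)}{1-\Delta_k}\ge\psi_0-\Lambda\eta\ge\tfrac12\psi_0. \tag{2.21}$$

Let $z$ minimize $\ell_k$ on $\|d\|\le2\Delta_k$, and put

$$\lambda=(1-t_k)/(2-t_k),\qquad d'=d_k+\lambda(z-d_k).$$

Then $\|d'\|\le\Delta_k$ and $\ell_k(d')\le\ell_k(d_k)-\lambda\mu_k\Delta_k$. The quadratic terms of $\phi_k(d')$ and $\phi_k(d_k)$ differ by at most $3\eta\lambda\Delta_k$. So (1.9) yields

$$\lambda(\mu_k-3\eta)\Delta_k\le\phi_k(d_k)-\phi_k^*\le\frac ak(\sigma_k+\eta)\Delta_k.$$

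Since $1-t_k=\lambda/(1-\lambda)$, it follows that $t_k=1-o(1)$, and by (2.4) that

$$\log\frac{\Delta_k}{\Delta_{k+1}}\le-\log t_k\le\frac ak\Big[\frac{\sigma_k}{\mu_k}+o(1)\Big]. \tag{2.22}$$

Next let $y$ minimize $\ell_{k+1}$ on $\|d\|\le\|d_k\|$. By (1.9), (1.11) and (2.3),

$$\begin{aligned}
F(x_k)-F(x_{k+1})&\ge\Psi_k(\Delta_k)-o(1)\Delta_k,\\
F(x_{k+1})-F(x_{k+1}+y)&\ge\Psi_{k+1}(\|d_k\|)-o(1)\Delta_k,\\
F(x_k)-F(x_{k+1}+y)&\le\Psi_k(2\Delta_k)+o(1)\Delta_k.
\end{aligned}$$

Hence $\Psi_{k+1}(\|d_k\|)\le[\mu_k+o(1)]\Delta_k$. Because $\Delta_{k+1}\ge\|d_k\|$ and $\Psi_{k+1}$ is concave, we obtain

$$\sigma_{k+1}\le\Psi_{k+1}(\|d_k\|)/\|d_k\|\le\mu_k+o(1).$$

Together with (2.21), this gives

$$\frac{\sigma_k}{\mu_k}\le1+\frac2{\psi_0}(\sigma_k-\mu_k)\le1+\frac2{\psi_0}(\sigma_k-\sigma_{k+1})+o(1).$$

We substitute this into (2.22). As $a<1$ and $\sigma_{k+1}\ge0$, we can fix $\eta$ and $k_0$ so that

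$$\log\frac{\Delta_k}{\Delta_{k+1}}\le\frac1k+\frac{2a}{\psi_0}\Big[\frac{\sigma_k}{k}-\frac{\sigma_{k+1}}{k+1}\Big].$$

Summing over consecutive small iterations $j,\dots,N-1$ gives

$$\log(\Delta_j/\Delta_N)\le\log(N/j)+1+2\Lambda/\psi_0.$$

This is (2.5). Lemma 2.2 then says that $\sum1/k$ converges, which is false. □

## 3. Necessity of the Conditions

We give four examples in which (1.6) holds but (1.5) fails. They use the 2-norm, and on every iteration $r_k\ge1$ and $\Delta_{k+1}=R(t_k)\Delta_k\le\Delta_k$. Therefore they are valid for all values of the constants $c_2,\dots,c_6$. Only a bounded region is involved, so each function can be altered far away to have bounded level sets. We write $c=c_1$.

**Example 3.1** *Let $R$ be continuous and convex, with $R(0)<1$ and $R(c)\le1$.*

Take $n=m=1$, with $h$ and $f$ the identity, so that $\psi\equiv1$. Let $\gamma=\frac12(1-R(0))(1-c)$, and put

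$$\Delta_k=\bar\Delta/k^2,\qquad \beta_k=2/(\gamma k),\qquad B_k=\beta_k/\Delta_k=O(k).$$

We number the iterations from an index so large that $\beta_k\le1$.

The model reduction at $d=-t\Delta_k$ is $(t-\frac12\beta_kt^2)\Delta_k$, which increases on $0\le t\le1$. For $t_k'=c-\frac12c(1-c)\beta_k$ we have

$$t_k'-\tfrac12\beta_k(t_k')^2\ge t_k'-\tfrac12\beta_kc^2=c(1-\tfrac12\beta_k).$$

So (1.2) holds for every $t\in[t_k',1]$. By the convexity of $R$ on $[0,c]$,

$$R(t_k')\le1-\gamma\beta_k=1-2/k\le\Delta_{k+1}/\Delta_k<1\le R(1).$$

Hence we can choose $t_k\in[t_k',1]$ with $R(t_k)=\Delta_{k+1}/\Delta_k$, and take $d_k=-t_k\Delta_k$. Since $\sum\Delta_k<\infty$, the iterates converge.

**Example 3.2** *Let $R$ be continuous, convex and nondecreasing, with $R(c)>1$ and $R(0)<1-c$.*

Then $\tau=\tau(c)>0$. Let $t$ attain the maximum in (2.7), and put $q=R(t)$. We have

$$0<t<c<1-q,\qquad \tau(1-t-q)=t(1-c-q)/c.$$

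Take $F(x)=\max\{x,\tau x\}$, with $h$ the maximum function and $f$ linear. Let

$$B_k=0,\qquad \Delta_k=q^k\bar\Delta,\qquad x_k=\frac{t\Delta_k}{1-q},\qquad d_k=-t\Delta_k.$$

Then $x_{k+1}=x_k+d_k$ and $0<x_k<\Delta_k$. The best model reduction is

$$x_k+\tau(\Delta_k-x_k)=\frac{t+\tau(1-t-q)}{1-q}\,\Delta_k=\frac{t\Delta_k}{c},$$

so (1.2) holds. The iterates converge to $x^*=0$, where $\partial F(x^*)=[\tau,1]$. Thus (2.16) holds with equality.

In the next example a long sequence of admissible steps leads from the floor of a valley to a very steep wall. A short step back to the floor is then admissible, and the process repeats. The device of giving each linear piece a new coordinate is familiar from lower bounds in convex optimization (Nemirovsky and Yudin, 1983).

**Example 3.3** *Let $R$ be any rule with $R(1)=1$ and $\theta:=R(\hat t\,)<1$ for some $\hat t\in(0,1)$.*

Choose $\alpha\in(1,1/c)$ and a positive integer $p$ with $\hat t\alpha^p>c/(1-c)$. Let $e_0,\dots,e_p$ be the coordinate vectors of $\mathbb R^{p+1}$, and define

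$$g_0=e_0,\qquad g_i=g_{i-1}+\alpha^{i-1}(\alpha^2-1)^{1/2}e_i,\qquad F(x)=\max_{0\le i\le p}g_i^Tx.$$

We take $h$ to be the maximum function, $f$ linear and $B_k=0$, so the models are exact. Note that

$$g_i^Tg_j=\alpha^{2\min\{i,j\}}. \tag{3.1}$$

We define points $z_i=\xi_ig_i$, with $\xi_i>0$, in reverse order. Let $\xi_p=\hat t\alpha^{-p}$, so that $\|z_p\|=\hat t$. When $z_i$ is fixed and $\xi_{i-1}\to\infty$, (3.1) gives

$$\frac{g_i^T(z_{i-1}-z_i)}{\|z_{i-1}-z_i\|}\to\alpha^{i-1}>c\alpha^i.$$

We choose $\xi_{i-1}$ so that this quotient exceeds $c\alpha^i$ and $\|z_{i-1}-z_i\|$ is a positive integer.

Start at $z_0$ with the bound $1$, and follow the polygon $z_0,z_1,\dots,z_p$ by steps of unit length. Since $R(1)=1$, the bound stays equal to $1$. By (3.1), the $i$-th piece attains the maximum at both $z_{i-1}$ and $z_i$, and so it does on the whole segment between them. At a point of this segment, no step of length at most one can reduce $F$ by more than $\|g_i\|=\alpha^i$. Each of our steps reduces $F$ by more than $c\alpha^i$, so it satisfies (1.2).

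Now step from $z_p$ to the origin. The reduction is $\hat t\alpha^p$. For $\|d\|\le1$ we have $F(z_p+d)\ge g_0^T(z_p+d)\ge-1$, so the best reduction is at most

$$\hat t\alpha^p+1<\hat t\alpha^p/c.$$

Thus (1.2) holds again, and the bound becomes $\theta$.

This cycle starts and ends on the axis spanned by $e_0$. For $\lambda>0$ and all real $\mu$,

$$F(\lambda x+\mu e_0)=\lambda F(x)+\mu. \tag{3.2}$$

So we may join translated copies of the cycle, scaled by $\bar\Delta,\theta\bar\Delta,\theta^2\bar\Delta,\dots$. The resulting path has finite length, while (3.2) shows that $\psi\ge1$ everywhere.

**Example 3.4** *Let $R(t)=t$, and let (1.9) be required with $a=1$.*

Put $\nu_k=2/\log k$ and $t_k=1-(1+\nu_k)/k$. We number the iterations from an index $k_0$ so large that $\nu_k\le\frac14$, $t_k\ge\frac12$ and $1/k\le1-c$. Renumbering them from $1$ only weakens the requirement (1.9).

Let $\Delta_{k_0}=\bar\Delta$ and $\Delta_{k+1}=t_k\Delta_k$. Then $\Delta_k=O(1/(k\log^2k))$, so we may define

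$$x_k=\sum_{j>k}\Delta_j,\qquad d_k=x_{k+1}-x_k=-t_k\Delta_k.$$

Let $\chi\ge0$ be a smooth function with support in $(-\frac14,\frac14)$, with $\chi(0)=1$ and $\chi'(0)=2$. Define

$$g(x)=\sum_k\nu_k\Delta_k\,\chi\big((x-x_k)/\Delta_k\big).$$

The terms have disjoint supports and $\nu_k\to0$, so $g$ is continuously differentiable. Take $f(x)=(x,\,x-g(x))^T$, let $h$ be the maximum function, and let $B_k=0$. Then $F(x)=x$.

Since $g(x_k)=\nu_k\Delta_k$ and $g'(x_k)=2\nu_k$, the model reduction at $d=-t\Delta_k$ is

$$\Delta_k\min\{t,\ \nu_k+(1-2\nu_k)t\}.$$

Its greatest value in the trust region is $(1-\nu_k)\Delta_k$, and

$$\phi_k(d_k)-\phi_k^*=(1-2\nu_k)(1+\nu_k)\Delta_k/k\le(1-\nu_k)\Delta_k/k.$$

Thus (1.9) holds with $a=1$, and so does (1.2). However, $x_k\to0$ and $\psi(x_k)\ge1-2\nu_k\ge\frac12$.

**Theorem 3.5** *Let $0<c_1<1$.*

*(a) A continuous, convex, nondecreasing rule is safe if and only if (1.8) holds. If only differentiable $h$ are admitted, it is safe if and only if $R(0)\ge1$ or $R(c_1)>1$.*

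*(b) If such a rule has $R(c_1)>1$ and $R(0)<1-c_1$, then the constant $\tau(c_1)$ in (2.16) cannot be reduced.*

*(c) An arbitrary rule with $R(1)=1$ is safe if and only if $R(t)\ge1$ for $0<t\le1$.*

*(d) If the steps are also required to satisfy (1.9), then the rule $R(t)=t$ is safe if and only if $a<1$.*

**Proof** Under (1.6) we may take $M_k$ proportional to $k$, so that $\sum1/M_k=\infty$. Sufficiency in (a) and (c) is then given by Theorem 2.4, and in (d) by Theorem 2.5. Necessity in (a) follows from Examples 3.1 and 3.2, the first of which has a differentiable $h$. Example 3.2 also proves (b). Examples 3.3 and 3.4 give necessity in (c) and (d). □

**Corollary 3.6** *Let $R(t)=\max\{\theta,\gamma t\}$, where $0\le\theta<1\le\gamma\le c_6$. This rule is safe if and only if $\gamma c_1>1$ and $\theta\ge1-c_1$. If $\theta=0$ and $\gamma c_1>1$, then*

$$\tau(c_1)=\frac{(1-c_1)^2}{c_1\big(\sqrt\gamma+\sqrt{\gamma c_1+c_1-1}\,\big)^2}. \tag{3.3}$$

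**Proof** The first statement is Theorem 3.5(a). For $\theta=0$, the number $\tau=\tau(c)$ is the maximum of

$$\frac{t(1-c-\gamma t)}{c[1-(1+\gamma)t]}\qquad\text{on } 0\le t\le(1-c)/\gamma.$$

The maximizer is interior, so it is a double root of $\gamma t^2-[1-c+c\tau(1+\gamma)]t+c\tau=0$. Hence $t=y/\sqrt\gamma$, where $y=\sqrt{c\tau}$, and

$$(1+\gamma)y^2-2\sqrt\gamma\,y+1-c=0.$$

Since $t<1/(1+\gamma)$, the number $y$ is the smaller root of this equation. This gives (3.3). □

## 4. Discussion

The rule $\max\{\frac12,2t\}$ is safe exactly when $c_1>\frac12$. The rule $\gamma t$ is not safe for any $\gamma$ or any $c_1<1$, although it is safe for smooth problems when $\gamma c_1>1$. In that range, (3.3) shows that the worst loss of stationarity is of the order of the square of the tolerance $1-c_1$. For $\gamma=2$ and $c_1=0.9$ we have $\tau\approx0.0015$, and the safeguard $\Delta_{k+1}\ge0.1\Delta_k$ after good steps removes the loss altogether. No smaller factor does so.

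Example 3.3 has no smooth counterpart when the bound is reduced only after short steps. Suppose that $h$ is differentiable and that $R\ge1$ on $[t_1,1]$ for some $t_1<c_1$. If no limit point is stationary, then the constants in the proof of Theorem 2.4 can be chosen with $c\delta/L\ge t_1$. The derivation of (2.9) does not use the form of $R$, and it gives $t_k\ge t_1$ on all late small iterations. So the rule is safe for such problems, by Lemma 2.2.

Our conditions describe what is guaranteed by (1.2) and (1.9) alone. A particular method for the subproblem may have further properties, such as a lower bound on the step length, that make other rules safe. We have not characterized the nonconvex rules with $R(1)>1$, though any rule that is at least as large as a safe rule is safe. Also, the dimension in Example 3.3 grows as $c_1\to1$, and we have not determined the analogue of Theorem 3.5(c) for a fixed number of variables.
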